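# A Harmonic Data-Rate Law for Initialization-Free Economic Dispatch With Quantized Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quantized dispatch algorithms converge linearly when their encoders and decoders start in agreement. This paper determines how fast they can converge from an arbitrary memory state, such as the state left by a fault. The agents broadcast $b$ bits per round over a known, fixed, strongly connected digraph. They have strongly convex costs and generation limits, with known bounds. For nondecreasing $\omega\ge0$, a deterministic algorithm with error $O(2^{-\omega(t)})$, uniformly over initial states and instances, exists if and only if $\sum_t\omega(t)/t^2<\infty$. Hence no finite bandwidth allows uniform deterministic linear recovery. A linear rate kept only down to accuracy $2^{-k}$, with a fixed prefactor, has exponent at most $(1+o(1))b/\ln k$. For identical quadratic costs, this is attained when some agent is heard by all others, and within a factor of two on every such digraph. Randomization removes the obstruction. If one agent can toss coins, any deterministic algorithm that converges linearly from its prescribed start, uniformly over instances, can be made to converge from every state, with high probability and with an arbitrarily small loss of exponent.**

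***Note to Practitioners*—A dynamic quantizer transmits only corrections, so one undetected error can corrupt a decoder permanently. The two methods given here recover from any finite period of memory faults, transmission errors or load changes, without an external restart or a common round counter. They assume a fixed known network, synchronous rounds, a designated leader and growing memory.**

***Index Terms*—Distributed economic dispatch, limited communication bandwidth, initialization-free algorithms, self-stabilization, fundamental limits.**

## I. Introduction

Generators in a smart grid must solve the economic dispatch problem (EDP) over digital links and keep it solved for long periods. Two properties are therefore wanted: linear convergence with finitely many bits per round, and convergence from any initial state.

Each property is available separately. Dynamic quantizers give linear convergence for consensus [2], [3] and for optimization [4], with matched encoder and decoder memories. With real-valued messages, there are initialization-free dispatch methods [5] and self-healing methods with linear rates [6]. A recent one-bit allocation method needs a feasible start and, with a fixed step, reaches a neighborhood of the optimum [7]. Coder mismatch has also been studied for a single control loop [8].

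Shi, Sun and Mu [1] work toward both properties on digraphs. Their surplus variable stops quantization errors from accumulating and needs no special initial value. However, their encoders and decoders must start in agreement, and their scaling function must be restarted when the demand changes. This raises the question of whether any algorithm can have both properties in full. The contributions are as follows.

- Every deterministic initialization-free algorithm obeys a harmonic law: a digit that must be correct $t$ rounds after a fault costs each agent, on average, about $1/t$ bits per round forever (Theorem 1). This excludes uniform linear recovery, even with a common clock and arbitrary feedback.
- A matching construction identifies all attainable recovery rates (Theorem 2 and Corollary 1). For identical quadratic costs, it also attains the leading constant when one agent is heard by all others (Theorem 3).
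- Private coin tosses at one agent restore linear recovery, with almost the exponent of the fault-free algorithm (Theorem 4).

Several ideas come from other areas. The harmonic sum is that of video-on-demand broadcasting [9], and Lemma 5 adapts the entropy arguments of [10], [11]. There, a passive receiver starts with no information. Here, the receivers hold information and can reply, and a cut-and-paste argument [12] shows that this does not remove the cost. Storing and checking an execution is due to Awerbuch and Varghese [13]. Checking by fingerprints [14] is used in randomized proof labeling [15]. The task here is to check an execution that never ends, at a fixed bit rate, with a deadline for every digit. To my knowledge, the resulting limits and constructions are new.

*Organization:* Section II gives the model. Section III presents the algorithms and theorems. Sections IV and V contain examples and conclusions.

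*Notations:* $\log$ has base two and $\ln$ is natural. $H$ is Shannon entropy, and $P_I$ is the projection onto an interval $I$.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $n\ge2$ agents. The link $(i,j)\in\mathcal E$ means that $i$ hears $j$.

*Assumption 1:* $\mathcal G$ is fixed, strongly connected and known. In each synchronous round, every agent broadcasts one word of $b\ge1$ bits to its out-neighbors.

One agent is called the leader. Within $n$ rounds, it can deliver a bit to everyone, or all agents can compute the OR of one bit each.

### B. Problem Formulation

The EDP is

$$\min_x\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nx_i=\sum_{i=1}^nd_i,\quad x_i\in X_i=[x_i^{\min},x_i^{\max}].\tag{1}$$

The data $(f_i,X_i,d_i)$ are private to agent $i$.

*Assumption 2:* Problem (1) is feasible. For known constants $0<\mu\le1\le B$, each $f_i$ is differentiable and $\mu$-strongly convex on $X_i\subseteq[-B,B]$, with $|f_i'|\le B$ on $X_i$ and $|d_i|\le B$.

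Let $\mathcal C$ be this class of instances. Its subclass $\mathcal C_0$ has $f_i(x)=x^2/2$, $X_i=[0,1]$ and $d_i\in[0,1]$. On $\mathcal C_0$, every optimal output $x_i^*$ is the mean demand.

An *algorithm* gives each agent a state, from an arbitrary set, and three time-invariant maps. The first chooses a word from the agent's state and data. The second updates the state from these and the received words. The third gives the output $x_i(t)$ from the state and data. Write

$$E(t)=\max_i|x_i(t)-x_i^*|.$$

A *profile* is a nondecreasing real sequence $\omega(t)$. A deterministic algorithm *recovers with profile $\omega$* on a class if $E(t)\le2^{-\omega(t)}$ for all $t\ge0$, all instances in the class and **all initial states**. Thus time may be counted from the last fault or change of data. Define

$$\mathcal H_\tau(\omega)=\sum_{t>\tau}\frac{\omega(t)-\omega(t-1)}{t}.\tag{2}$$

In contrast, a *baseline with exponent $R>0$* is a deterministic algorithm that satisfies $E(t)\le C_02^{-Rt}$ throughout a class when started from its prescribed initial state.

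### C. Lagrange Multiplier Method

The response to a price $\lambda$ is $\phi_i(\lambda)=\arg\min_{x\in X_i}\{f_i(x)-\lambda x\}$. It is nondecreasing and $1/\mu$-Lipschitz. The mismatch $g(\lambda)=\sum_i(d_i-\phi_i(\lambda))$ has a root $\lambda^*\in[-B,B]$, and $x_i^*=\phi_i(\lambda^*)$. Since all responses move in the same direction,

$$\sum_i|\phi_i(\lambda)-x_i^*|=|g(\lambda)|.\tag{3}$$

The next lemma supplies baselines. Its first part is in the spirit of the bisection protocols of [16].

*Lemma 1:* Under Assumptions 1 and 2, $\mathcal C$ has a baseline with positive exponent. The class $\mathcal C_0$ has baselines with every exponent $R<b/2$, and with every $R<b$ if some agent is heard by all others.

*Proof:* See Appendix A. □

## III. Algorithm Development

### A. Algorithm Design

Both algorithms simulate a baseline $\mathcal A$ and keep checking the simulation.

**1) Frames.** For an integer $u\ge2$, a frame has $F=u^2+u+1$ rounds. It starts with $u$ all-one words and a zero word. It continues with $u$ groups, each consisting of $u-1$ payload rounds and a zero word.

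The leader's phase within the frame runs freely. Every other agent listens to its parent in a fixed spanning tree directed away from the leader. When the parent's last $u$ words were all-one, the agent treats the next round as round $u+1$ of a frame.

The payload contains short control messages and one slot of $L$ rounds. Scratch memory is cleared at the start of each frame, and records change only at its end. The control messages below take $O(n\log u)$ rounds when the other parameters are fixed. Hence $L/F\to1$ as $u\to\infty$.

**2) Records.** Divide the execution of $\mathcal A$ into blocks of $L$ rounds. Agent $i$ stores a *record* of $K_i$ blocks of received words, with arbitrary initial length and content. A block is *true* if it agrees with the fault-free execution of $\mathcal A$ on the current data.

To *extend*, the agent uses the slot to run block $K_i+1$ of $\mathcal A$, based on its data and record, and appends what it hears.

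Let $S_j$ be the string that $\mathcal A$ would send from $j$ during its $K_j$ blocks, recomputed from the data and record of $j$. For a link $(i,j)$, let $S_{ij}$ be the string of words from $j$ stored by $i$.

**3) Outputs.** Put $\varepsilon_k=C_02^{-RLk}$. Let $I_k$ be the interval of radius $\varepsilon_k$ around the output that $\mathcal A$ computes at agent $i$ from its first $k$ blocks. The agent outputs

$$x_i=P_{X_i}P_{I_0}P_{I_1}\cdots P_{I_{K_i}}(x_i^\circ),\tag{4}$$

where $x_i^\circ$ is a stored number. Coarse estimates therefore overrule fine ones, as in adaptive estimation [17].

**4) Deterministic checks.** The leader holds a positive integer $c$, which it increments once per frame. Its *clock symbol* consists of bit $0$ and bits $4v+1,\dots,4v+4$ of $c$, where $2^v$ is the largest power of two dividing $c$. A related recursive use of clock bits appears in [18].

The agents store these symbols and decode as many low bits of $c$ as their lists allow (Lemma 2). A schedule assigns a task to every $c$ (Lemma 4). An agent performs a task if its decoded bits identify that task, and otherwise idles.

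> **Algorithm 1: Deterministic recovery (one frame)**
>
> 1. The leader distributes its clock symbol.
> 2. If the task is *extend*, extend the record.
> 3. If the task is *audit $k$*, agent $i$ sends block $k$ of $S_i$, or zeros if it lacks that block. It raises a flag if it lacks the block, or if what it hears differs from its stored block $k$.
> 4. Compute the OR of the flags. If it is one, every agent auditing block $k$ cuts its record to at most $k-1$ blocks.

**5) Randomized checks.** For an integer $Q\ge1$, split each string into *chunks* of $Q$ blocks. Let $\mathbb F$ be the smallest field of characteristic two with at least $2(Qbu^2+1)$ elements. For a chunk with bits $y_1,\dots,y_r$, define

$$p_y(\alpha)=y_1\alpha+\dots+y_r\alpha^r+\alpha^{r+1}.$$

Set $p_y=0$ for an empty chunk. Distinct chunks give polynomials whose difference is nonconstant and has degree at most $|\mathbb F|/2$.

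In frame $s$, the fingerprint of a string with chunks $y^1,y^2,\dots$ is

$$\operatorname{fp}=\sum_{l\ge1}p_{y^l}(\alpha_{s-l+1}).\tag{5}$$

Here $\alpha_s,\alpha_{s-1},\dots$ is the agent's own list of seeds, newest first and padded with zeros. Later chunks use older seeds, so one short fingerprint covers a record of any length.

> **Algorithm 2: Randomized recovery (one frame)**
>
> 1. The leader draws $\alpha_s$ uniformly from $\mathbb F$ and distributes it.
> 2. Every agent extends its record.
> 3. Agent $i$ broadcasts $\operatorname{fp}(S_i)$. It raises a flag if the value heard from some $j$ differs from its own $\operatorname{fp}(S_{ij})$.
> 4. Compute the OR of the flags. If it is one, every agent saves the value (4) as $x_i^\circ$ and erases its record.

### B. Optimality Proof

Lemmas 2–4 support the algorithms, and Lemma 5 supports the lower bound.

*Lemma 2:* From any initial state, a common frame starts within $(2n+1)F$ rounds, and the frames stay aligned afterward. Once the last $2\cdot2^{P/4}$ stored clock symbols are genuine, the lowest $P$ bits of $c$ are decoded correctly.

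*Proof:* See Appendix B. □

*Lemma 3:*

(i) Suppose every agent holds at least $m$ blocks. The first $m$ blocks of all records are true if and only if $S_j$ and $S_{ij}$ agree on them for every link.

(ii) If the first $m\ge0$ blocks of agent $i$ are true, then $|x_i-x_i^*|\le2\varepsilon_m$. If all its blocks are true, then also $|x_i-x_i^*|\le|x_i^\circ-x_i^*|$.

*Proof:* For (i), true records clearly agree. Otherwise, take the earliest round with a wrong stored word. Its sender recomputes that round from true earlier words, so the two strings differ there.

For (ii), the intervals $I_m,\dots,I_0,X_i$ contain $x_i^*$. Projection onto $I_m$ brings the distance to at most $2\varepsilon_m$. Projection onto an interval containing $x_i^*$ never increases the distance. □

*Lemma 4:* For each $\eta\in(0,1)$, there are a power of two $Q\ge16$ and a number $s_0$ with the following property. Let $w(1)\le w(2)\le\cdots$ be a finite or infinite sequence with

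$$w(k)\ge\max\{s_0,Q^2k\},\qquad\sum_k\frac1{w(k)}\le1-\frac\eta2.$$

Then there is a schedule such that:

(i) the task is *extend* exactly when $Q$ divides $c$;

(ii) any $\lfloor(1-4/Q)w(k)\rfloor$ consecutive frames contain *audit $k$*;

(iii) for each $k$, there is a $P$ with $2^P\le w(k)^3$ such that *extend* and each *audit $l$* with $l\le k$ occupy unions of residue classes modulo $2^P$.

*Proof:* See Appendix C. □

*Lemma 5:* Let $Y_1,Y_2,\dots$ be random words of $\beta$ bits, and let $U_1,\dots,U_J$ be independent finite random variables. Let $w_1\le\dots\le w_J$ be positive integers. If every window $(Y_{t+1},\dots,Y_{t+w_k})$ determines $U_k$, then

$$\sum_{k=1}^J\frac{H(U_k)}{w_k}\le\beta.$$

*Proof:* See Appendix D. □

***Theorem 1 (harmonic law):*** *Under Assumption 1, suppose a deterministic algorithm recovers with profile $\omega$ on $\mathcal C_0$. Then, for every integer $\tau\ge1$ with $\omega(\tau)\ge\log(5n)$,*

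$$\mathcal H_\tau(\omega)\le\left(1+\frac2{\sqrt\tau}\right)^2b.\tag{6}$$

*Proof:* Fix one nominal initial state. Let $Y_t(d)$ be the $nb$ bits broadcast in round $t$ of the run from this state with demands $d$.

*Step 1: Every window reveals every demand.* Suppose the runs for $d$ and $d'$ have the same words in rounds $t_0+1,\dots,t_0+w$. Fix an agent $i$ and form a spliced run. Agent $i$ has demand $d_i'$ and starts from its state at time $t_0$ in the run for $d'$. Every other agent $j$ has demand $d_j$ and starts from its state at time $t_0$ in the run for $d$.

By induction on the round, the spliced run reproduces the common words for $w$ rounds. An agent $j\ne i$ therefore has the same output as at time $t_0+w$ in the run for $d$. The recovery guarantee applies to both runs from time $t_0$, and their optimal outputs differ by $|d_i-d_i'|/n$. Hence

$$|d_i-d_i'|\le2n\,2^{-\omega(w)}\quad\text{for every }i.\tag{7}$$

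*Step 2: Demands with separated digits.* Put $\zeta=\tau^{-1/2}$, $w_0=\tau$ and $w_k=\lceil(1+\zeta)w_{k-1}\rceil$. Define

$$\rho_k=5n\,2^{-\omega(w_k)},\qquad N_k=\left\lfloor\frac{1+\rho_{k-1}/\rho_k}{2}\right\rfloor.$$

Then $1\ge\rho_0\ge\rho_1\ge\cdots$ and $N_k\ge\rho_{k-1}/(3\rho_k)$. Fix $J$. Take independent $U_{ik}$, uniform on $\{0,\dots,N_k-1\}$, and set

$$d_i=\frac14+\sum_{k=1}^JU_{ik}\rho_k.$$

Since $(N_k-1)\rho_k\le(\rho_{k-1}-\rho_k)/2$, the digits after position $k$ contribute at most $\rho_k/2$. In particular, $d_i\in[1/4,3/4]$.

Two values of $d_i$ that differ in one of their first $k$ digits are at least $\rho_k/2$ apart. This exceeds the bound $2\rho_k/5$ in (7) for $w=w_k$. Thus every window of length $w_k$ determines $U_k=(U_{ik})_{i\in\mathcal V}$.

*Step 3: Counting.* Lemma 5, with $\beta=nb$ and $H(U_k)=n\log N_k$, gives

$$\sum_{k=1}^J\frac{\omega(w_k)-\omega(w_{k-1})-2}{w_k}\le b.$$

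We have $\sum_{k\ge1}2/w_k\le2/(\zeta\tau)=2\zeta$ and $w_k\le(1+2\zeta)w_{k-1}$. Letting $J\to\infty$ gives $\mathcal H_\tau(\omega)\le(1+2\zeta)(b+2\zeta)$. Since $b\ge1$, (6) follows. □

*Remark 1:* The proof uses only spliced states, whose components all have the same age $t_0$. This has three consequences.

- The bound holds even with an incorruptible common clock.
- It holds when the only faults are transmission errors, with time counted from the last error. Indeed, wrong words on the links of agent $i$ during the first $t_0$ rounds produce the spliced state.
- Suppose the states are vectors and the nominal runs on $\mathcal C_0$ are uniformly bounded. Then the spliced states form a bounded set. This excludes any linear rate that is uniform on $\mathcal C_0$ and whose prefactor is bounded on bounded sets of initial states.

The theorem does not exclude prefactors that depend on the initial state in an arbitrary way.

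***Theorem 2 (deterministic recovery):*** *Under Assumption 1, let $\mathcal A$ be a baseline with exponent $R$ on a subclass of $\mathcal C$, and let $\eta\in(0,1)$. There are constants $C_\eta\ge1$ and $\tau_\eta,\sigma_\eta>0$ with the following property. If an integer $\tau\ge\tau_\eta$ and a profile $\omega$ satisfy*

$$\mathcal H_\tau(\omega)\le(1-\eta)R,\qquad\omega(t)-\omega(\tau)\le\sigma_\eta t\quad(t\ge\tau),\tag{8}$$

*then Algorithm 1, with a suitable schedule, guarantees*

$$E(t)\le C_\eta2^{-(\omega(t)-\omega(\tau))}\tag{9}$$

*for all $t$, all instances in that subclass and all initial states.*

*Proof:* *Step 1: Deadlines.* Choose $u$ with $F/L\le1+\eta/2$. Take $Q$ and $s_0$ from Lemma 4, and set $\tau_\eta=Fs_0$ and $\sigma_\eta=R/(2Q^2)$. The value of $s_0$ will be enlarged below.

For $y>0$, let $t(y)$ be the first time at which $\omega(t)-\omega(\tau)\ge y$, and put $1/t(y)=0$ if there is none. Define $w(k)=t(kRL)/F$ whenever this time exists. Since $t(y)$ is nondecreasing,

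$$\sum_k\frac1{w(k)}\le\frac F{RL}\int_0^\infty\frac{dy}{t(y)}=\frac F{RL}\mathcal H_\tau(\omega)\le1-\frac\eta2.$$

Also $w(k)\ge s_0$, and the second condition in (8) gives $w(k)\ge Q^2k$. Use the schedule of Lemma 4.

*Step 2: Repair.* Fix $k$. By Lemmas 2 and 4(iii), after $\lceil2w(k)^{3/4}\rceil$ common frames, all agents recognize exactly the extension frames and the audits of blocks $1,\dots,k$. In other frames they may disagree about the task. However, no agent then extends, or cuts its record below $k$ blocks. Consider only times after this point.

Let $m$ be the first index such that some agent does not hold the true block $m$. An audit of a block $l<m$ with $l\le k$ raises no flag. No other task removes any of the first $\min\{m-1,k\}$ blocks. Hence $m$ does not decrease while $m\le k$, and the condition $m>k$ is permanent once reached.

While $m\le k$, call the state *clean* if every record has exactly $m-1$ blocks. Call it *stuck* if some agent holds a wrong block $m$. There are three facts.

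1. An extension from a state that is not stuck leaves every agent with a block $m$. It therefore increases $m$ or makes the state stuck.
2. A stuck state persists until the next audit of block $m$. In that audit, either some agent lacks the block or Lemma 3(i) gives a mismatch. A flag is raised, and the state becomes clean.
3. A clean state stays clean, and each extension from it appends the true block.

Thus there is at most one stuck period, of at most $(1-4/Q)w(k)$ frames. Outside it, $k+1$ extensions suffice to reach $m>k$, and these take at most $(k+2)Q$ frames. Including alignment, the total number of frames is at most

$$(2n+2)+2w(k)^{3/4}+(1-4/Q)w(k)+(k+2)Q.$$

Since $kQ\le w(k)/Q$, this is at most $w(k)$ when $s_0$ is large enough in terms of $n$ and $Q$.

*Step 3: Error.* At time $t\ge\tau$, the first $\lfloor(\omega(t)-\omega(\tau))/(RL)\rfloor$ blocks of every record are therefore true. Lemma 3(ii) gives (9) with $C_\eta=\max\{1,2^{RL+1}C_0\}$. For $t<\tau$, apply the same lemma with $m=0$. □

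***Corollary 1:*** *Let Assumptions 1 and 2 hold, and let $\omega\ge0$ be a profile. There are a constant $C$ and a deterministic algorithm with $E(t)\le C2^{-\omega(t)}$ on $\mathcal C$, from all initial states, if and only if*

$$\sum_{t\ge1}\frac{\omega(t)}{t^2}<\infty.\tag{10}$$

*Proof:* By summation by parts and monotonicity, (10) is equivalent to $\mathcal H_1(\omega)<\infty$, and it implies $\omega(t)/t\to0$.

For necessity, a bounded $\omega$ satisfies (10). If $\omega$ is unbounded, apply Theorem 1 to $\omega-\log C$. For sufficiency, take the baseline of Lemma 1. Both conditions in (8) hold for large $\tau$, so Theorem 2 applies. □

In particular, $\omega(t)=rt$ is unattainable for every $r>0$ and every $b$. The next theorem measures the loss when linear convergence is required only down to a given accuracy.

***Theorem 3 (leading constant):*** *Let Assumption 1 hold and fix $C\ge2$. Let $R_k$ be the supremum of the $r$ for which some deterministic algorithm guarantees*

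$$E(t)\le C\max\{2^{-rt},2^{-k}\}$$

*on $\mathcal C_0$, for all $t$ and from all initial states. Then*

$$\frac b2\le\liminf_{k\to\infty}R_k\ln k\le\limsup_{k\to\infty}R_k\ln k\le b.$$

*If some agent is heard by all others, then $R_k\ln k\to b$.*

*Proof:* Suppose $r=b'/\ln k$ is attainable for infinitely many $k$. Apply Theorem 1 with

$$\omega(t)=\min\{rt,k\}-\log C,\qquad\tau=\lceil\log(5nC)/r\rceil.$$

As $k\to\infty$, we have $\tau\to\infty$ while $r\tau$ stays bounded. Thus $\mathcal H_\tau(\omega)=r(\ln k+O(1))\to b'$, and (6) gives $b'\le b$.

Conversely, take a baseline with exponent $R$ from Lemma 1, and fix $\eta<1/2$. Put $r=(1-2\eta)R/\ln k$, $\tau=\lfloor1/r\rfloor$ and

$$\omega(t)=\min\{rt,k\}+(1+\log C_\eta)\mathbf 1_{\{t>\tau\}}.$$

Then $\mathcal H_\tau(\omega)\to(1-2\eta)R$ and $\sup_{t\ge\tau}\omega(t)/t\to0$. Hence Theorem 2 applies for large $k$.

Since $\omega(\tau)\le1$, (9) gives $E(t)\le2^{-\min\{rt,k\}}$ for $t>\tau$. For $t\le\tau$, we have $E(t)\le1\le C2^{-rt}$. Finally, let $\eta\to0$ and let $R$ approach $b/2$ or $b$, as appropriate. □

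***Theorem 4 (randomized recovery):*** *Under Assumption 1, let $\mathcal A$ be a baseline with exponent $R$ on a subclass of $\mathcal C$, and let $\eta\in(0,1)$. Algorithm 2 has parameters and constants $C,\gamma$ with the following property. For every instance in that subclass, every initial state and every $\delta\in(0,1)$,*

$$\Pr\left\{E(t)\le C\delta^{-\gamma}2^{-(1-\eta)Rt}\ \text{ for all }t\right\}\ge1-\delta.\tag{11}$$

*Moreover, $\mathbb E[E(t)]$ converges linearly, with some positive exponent, uniformly over these instances and initial states.*

*Proof:* Choose $Q$ and then $u$ so that $\frac Q{Q+1}\frac LF\ge1-\eta$. Number the common frames $1,2,\dots$, and condition on the state at the start of frame $1$. The seeds $\alpha_1,\alpha_2,\dots$ are independent, uniform and shared. Older seeds may differ among the agents. Let $T\le\infty$ be the first common frame with a flag.

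*Step 1: The first discrepancy.* Consider the evolution of the records with erasure disabled. It does not depend on the seeds, and it agrees with the actual evolution up to the test in frame $T$. After the extension in frame $s$, let $k(s)$ be the first chunk in which $S_j\ne S_{ij}$ for some link. Put $k(s)=\infty$ if there is none.

If $k(s)<\infty$, some agent has a nonempty chunk $k(s)$, so its earlier chunks are full. Agreement along the links and connectivity make those chunks full at every agent. By Lemma 3(i), the first $Q(k(s)-1)$ blocks of every record are true.

If $k(s)=\infty$, all records are true and have a common length of at least $s$. In both cases, extension preserves the agreement. Therefore $k(s)$ is nondecreasing.

*Step 2: Detection.* Put $\iota(s)=s-k(s)+1$. Then $\iota(1)\le1$ and $\iota(s+1)\le\iota(s)+1$. For $g\ge1$, let $s_g$ be the first frame with $\iota(s_g)=g$, if it exists. The existing frames satisfy $s_1<s_2<\cdots$, and $s_g$ exists whenever $\iota$ reaches at least $g$.

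In frame $s_g$, fix a link whose strings differ in chunk $k(s_g)$, and subtract its two fingerprints (5). The earlier chunks cancel, because they are equal and use shared seeds. Chunk $k(s_g)$ contributes a nonconstant polynomial in $\alpha_g$ of degree at most $|\mathbb F|/2$. The later chunks involve only older seeds.

This test therefore depends only on $\alpha_1,\dots,\alpha_g$. Given $\alpha_1,\dots,\alpha_{g-1}$, it passes with probability at most $1/2$. Define

$$G=\max\Big\{0,\ \sup_{s\le T}\iota(s)\Big\}.$$

If $G>g$, the tests in frames $s_1,\dots,s_g$ all passed. Hence

$$\Pr\{G>g\}\le2^{-g}\quad\text{for every integer }g\ge0.\tag{12}$$

*Step 3: Accuracy.* After any frame $s<T$, Step 1 shows that at least $s-G$ leading blocks are true.

If $T<\infty$, at least $Q(T-G)$ leading blocks are true just before erasure. This follows from Step 1 when $k(T)<\infty$. When $k(T)=\infty$, a flag requires a nonempty chunk that uses a seed older than $\alpha_1$. In that case, more than $QT$ blocks are true.

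After erasure, all records are empty, and every later extension is true. Only shared seeds enter the later fingerprints, so no further flag is raised. By both parts of Lemma 3(ii), the error after frame $s\ge T$ is at most $2C_02^{-RLm}$, where

$$m=\max\{Q(T-G),\,s-T\}\ge\frac Q{Q+1}(s-G).$$

The inequality follows by averaging the two terms with weights $1/(Q+1)$ and $Q/(Q+1)$. Also $E(t)\le2C_0$ at all times. Hence, after every frame $s$,

$$E\le2C_0\,2^{-RL\frac Q{Q+1}(s-G)}.\tag{13}$$

By round $t$, at least $t/F-2n-2$ common frames are complete. Taking $g=\lceil\log(1/\delta)\rceil$ in (12) proves (11), with $\gamma=RL$. For the expectation, use (13) when $G\le s/2$, and use $E\le2C_0$ together with (12) otherwise. □

## IV. Examples

The following examples are analytical.

*Example 1:* The decoder in [1] updates its copy of a neighbor's variable by $\hat r_j(t)=\hat r_j(t-1)+h(t)c_j^r(t)$. If one received symbol is wrong by one unit at time $t_0$, the sender's and receiver's copies differ by $h(t_0)$ forever. Theorem 1 shows that no deterministic redesign can repair all such error histories at a uniform linear rate. This is consistent with [1], whose analysis assumes matched memories.

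*Example 2:* The two five-generator instances in [1], including the one with an exponential cost term, belong to $\mathcal C$ with $\mu=0.06$ and $B=90$. Suppose each generator broadcasts a single bit per round. Corollary 1 gives the following for recovery on this class.

| Error bound from every initial state | Deterministic algorithm |
|---|---|
| $C\xi^t$, $0<\xi<1$ | impossible |
| $C\exp(-t/\ln(t+3))$ | impossible |
| $C\exp(-t/\ln^{1+a}(t+3))$, $a>0$ | attainable |

The first two rows remain impossible for every finite $b$. By Lemma 1 and Theorem 4, Algorithm 2 attains the first row for some $\xi<1$, both in expectation and with any prescribed confidence.

## V. Conclusion

For deterministic economic dispatch, finite bandwidth, arbitrary initial states and a uniform linear rate cannot hold together. The obstruction is the cost of rechecking digits that are already known, and condition (10) describes it exactly. Coin tosses at one agent make this cost negligible.

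The constructions assume a known fixed network and data that stay constant after the last disturbance. Continuously drifting loads are not covered. The exact leading constant also remains open for networks in which no agent is heard by all others, where Theorem 3 leaves a factor of two.

## Appendix

### A. Proof of Lemma 1

For $\mathcal C$, the agents maintain an interval containing a root of $g$, a scale $h$ and an anchor price $\bar\lambda$ with $|g(\bar\lambda)|\le6nh$. Define

$$z_i(\lambda)=\lfloor(d_i-\phi_i(\lambda))/h\rfloor.$$

All agents know every $z_i(\bar\lambda)$. Initially the interval is $[-B,B]$, $h=2B$ and $\bar\lambda=0$, and the values $z_i(0)\in\{-1,0,1\}$ are flooded.

In each step, let $\lambda$ be the midpoint of the interval. Agent $i$ floods $z_i(\lambda)-z_i(\bar\lambda)$, or an overflow symbol if its absolute value exceeds $7n$. If there is no overflow, everyone knows $Z=\sum_iz_i(\lambda)$, and $Zh\le g(\lambda)<(Z+n)h$. There are three cases.

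1. There is an overflow. Monotonicity gives $|g(\lambda)-g(\bar\lambda)|>7nh$. Hence $|g(\lambda)|>nh$, and its sign is that of $\bar\lambda-\lambda$. Bisect the interval accordingly.
2. There is no overflow and $|Z|>2n$. Again $|g(\lambda)|>nh$, and its sign is that of $Z$. Bisect accordingly.
3. Otherwise, $|g(\lambda)|\le3nh$. Set $\bar\lambda=\lambda$ and halve $h$. Each agent floods one bit to update $z_i(\bar\lambda)$.

Since $g$ is $n/\mu$-Lipschitz, bisection occurs only when the interval is longer than $2\mu h$. The number of bisections therefore exceeds the number of halvings of $h$ by at most $\log(1/\mu)$. After $s$ steps, $h\le2B\mu^{-1/2}2^{-s/2}$. By (3), the outputs $\phi_i(\bar\lambda)$ have error at most $6nh$. Each step takes a fixed number of rounds, so the exponent is positive.

For $\mathcal C_0$, write the demands in base $2^\ell$. Choose a root, a spanning tree directed toward it and a spanning tree directed away from it. In period $p$, an agent at depth $a\ge1$ of the first tree sends the sum of the digits in position $p-n+a$ over its subtree. The root sends the total for position $p-n$ down the second tree, at one hop per period.

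In each period, an agent sends at most two integers of $\ell+\lceil\log n\rceil$ bits. If everyone hears the root, totals need no relaying, and one integer suffices. After $p$ periods, the mean is known to within $2^{-\ell(p-2n)}$. As $\ell\to\infty$, the exponent tends to $b/2$ or $b$, respectively. □

### B. Proof of Lemma 2

A correctly framed stream contains $u$ consecutive all-one words only at the start of a frame. Once a parent is aligned, its child's buffer is genuine after $u$ rounds. The child then sees a complete marker within another $F+u$ rounds and stays aligned. Since $F+2u\le2F$, induction along the tree proves the first claim.

The current clock symbol gives $c\bmod2$. Suppose $c\bmod2^{4v+1}$ is known. This locates the latest frame whose counter is an odd multiple of $2^v$, which is among the last $2^{v+1}$ frames. Its lag is known, so its counter is known modulo $2^{4v+1}$. Its symbol supplies the next four bits. Adding the lag gives $c\bmod2^{4v+5}$. Continue through $v=\lfloor P/4\rfloor$. □

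### C. Proof of Lemma 4

Put $W_j=(1+1/Q)^{j-1}s_0$. Let level $j\ge1$ consist of the $n_j$ indices $k$ with $W_j\le w(k)<W_{j+1}$. Then $n_j\le W_{j+1}/Q^2\le W_j$. For each nonempty level, choose the integer $p_j$ with

$$\frac{W_j}{2Q}<2^{p_j}\le\frac{W_j}Q,$$

and set

$$g_j=\left\lfloor\frac{(1-4/Q)W_j}{2^{p_j}}\right\rfloor,\qquad a_j=\left\lceil\frac{n_j+1}{g_j}\right\rceil.$$

Since $2^{p_j}g_j\ge(1-5/Q)W_j$ and $\sum_j1/W_j=(Q+1)/s_0$,

$$\frac1Q+\sum_ja_j2^{-p_j}\le\frac1Q+\frac{1+1/Q}{1-5/Q}\Big(1-\frac\eta2\Big)+\frac{2(Q+1)^2}{s_0}.$$

Choose $Q$ and then $s_0\ge2Q^2$ so that the right side is at most one.

Give extension the residue class $0$ modulo $Q$. Then give each level $j$, in order, $a_j$ unused classes modulo $2^{p_j}$. This is possible because the moduli are nondecreasing powers of two and the total density is at most one.

Let $P_j=p_j+\lceil2\log n_j\rceil$. A period of $2^{P_j}$ frames contains at least $n_j^2$ frames of level $j$. Every integer at least $n_j^2$ is a sum of copies of $n_j$ and $n_j+1$. Split these frames accordingly into consecutive runs. In each run, audit the $n_j$ blocks of the level in order, and idle in any extra frame. Repeat this pattern periodically.

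Every $n_j+1$ consecutive frames of level $j$ now contain each of its audits. Any $2^{p_j}g_j\le(1-4/Q)W_j$ consecutive frames contain $a_jg_j\ge n_j+1$ frames of that level. This proves (ii). Finally, $2^{P_j}\le2n_j^2W_j/Q\le W_j^3$, which proves (iii). □

### D. Proof of Lemma 5

For $0\le k\le J$ and $0\le w\le w_J$, define

$$\psi_k(w)=\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}H(Y_{t+1},\dots,Y_{t+w}\mid U_1,\dots,U_k).$$

The limit is taken along one subsequence on which these finitely many bounded averages all converge. Shifting $t$ by one does not change the limits.

Submodularity of entropy for two overlapping windows gives

$$\psi_k(w+1)+\psi_k(w-1)\le2\psi_k(w).$$

Since $\psi_k(0)=0$, the ratio $\psi_k(w)/w$ is nonincreasing.

Every window of length $w_k$ determines $U_k$, which is independent of the earlier $U$'s. Hence $\psi_{k-1}(w_k)=H(U_k)+\psi_k(w_k)$. For $k<J$, it follows that

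$$\frac{\psi_{k-1}(w_k)}{w_k}\ge\frac{H(U_k)}{w_k}+\frac{\psi_k(w_{k+1})}{w_{k+1}}.$$

For $k=J$, the same inequality holds without the last term. Sum these inequalities and use $\psi_0(w_1)\le\beta w_1$. □
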